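# Bicriteria Submodular Maximization under Vertex-Connectivity Constraints via Tree Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakaue, Nishino, and Yasuda (2018) introduced the *submodular vertex-connected network problem* (SVCNP), which asks for a most informative network that fits a budget and has no cut vertex. Their algorithm can take exponential time, and its guarantee vanishes as the curvature of the objective approaches one. We give bicriteria algorithms that run in expected polynomial time for all monotone submodular objectives on undirected graphs with edge costs. For SVCNP, we exceed the budget by a factor $1+\varepsilon$ and obtain a $(\log n/\varepsilon)^{-O(1)}$ fraction of the optimum. For every $k$, we also treat the problem in which a vertex counts only if it has $k$ internally disjoint paths to a root. There we obtain a $1-\varepsilon$ fraction of the optimum and exceed the budget by a factor $(k\log n)^{O(1)}/\varepsilon$. Both results follow from a tree embedding that preserves rooted $k$-vertex-connectivity exactly and has distortion $(k\log n)^{O(1)}$. The embedding also gives a $(k\log n)^{O(1)}\log(2q)$-approximation, with no constraint relaxed, for the restricted group Steiner problem with $q$ groups, edge costs, and vertex-connectivity demands up to $k$.

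## 1 Introduction

Sensor placement is a standard application of submodular function maximization (SFM). Write $f(S\mid T):=f(S\cup T)-f(T)$. A function $f:2^V\to\mathbb R_+$ is *monotone submodular* if $f(S\mid T)\ge f(S\mid T')\ge0$ whenever $T\subseteq T'$. In a wireless sensor network (WSN), the chosen sensors must also communicate, and they should keep doing so when some of them fail.

We study two such problems. In both, $G=(V,E)$ is a simple undirected graph with $n$ vertices, $m$ edges, and rational edge costs $c_e\ge0$. The budget is $B$, and $f$ is monotone submodular and given by a value oracle.

**SVCNP** (Sakaue, Nishino, and Yasuda 2018): Find a 2-connected subgraph of cost at most $B$ whose vertex set maximizes $f$.

**Rooted $k$-SVCNP:** Given also a root $r$ and an integer $1\le k\le n$, find $X\subseteq E$ of cost at most $B$ that maximizes $f$ on the set consisting of $r$ and all vertices with $k$ internally disjoint paths to $r$ in $X$. Other vertices may serve as relays, but they earn nothing.

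For $k=1$, one can embed the graph into a random tree and solve the problem there. This method does not directly extend to $k\ge2$. A tree has only one path from a vertex to the root, and a single vertex failure can destroy several of the graph paths that tree edges represent.

### 1.1 Our Contribution

Our main result is a tree embedding for rooted vertex connectivity (Theorem 1). The nodes of the tree are labeled with subgraphs of $G$. The leaves are the vertices that are $k$-connected to $r$ in $G$, and the labels above a leaf together contain $k$ internally disjoint paths from that leaf to $r$. We compute polynomially many such trees. For every subgraph $H$, the vertices that $H$ $k$-connects to $r$ can be reached in these trees at average cost $(k\log n)^{O(1)}c(H)$.

The embedding has the following consequences, where OPT denotes the optimum under budget $B$.

| Problem | Value | Cost |
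|---|---|---|
| Rooted $k$-SVCNP, any $k$ | $(1-\varepsilon)\,\mathrm{OPT}$ | $(k\log n)^{O(1)}B/\varepsilon$ |
| SVCNP | $\mathrm{OPT}/(\log n/\varepsilon)^{O(1)}$ | $(1+\varepsilon)B$ |
| Rooted $k$-SVCNP, fixed $k$ | $\mathrm{OPT}/(\log n/\varepsilon)^{O(k)}$ | $(k+\varepsilon)B$ |

All three algorithms run in expected polynomial time. They make no assumption on the curvature of $f$ or the width of $G$, and they do not relax connectivity. They do relax the budget. For the corresponding covering problem we obtain an ordinary approximation algorithm (Corollary 4).

### 1.2 Related Work

Sakaue, Nishino, and Yasuda (2018) store all feasible networks in a zero-suppressed binary decision diagram (ZDD). Their method respects the budget, and its ratio is one minus the curvature, but the ZDD can be exponentially large. Ishihata, Maehara, and Rigaux (2018) give an $O(\log n)$-approximation for monadic second-order constraints on graphs of bounded treewidth.

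For $k=1$, polylogarithmic guarantees follow from tree embeddings (Fakcharoenphol, Rao, and Talwar 2004) and algorithms on trees (Garg, Konjevod, and Ravi 2000; Calinescu and Zelikovsky 2005). Recent polynomial-time results on submodular orienteering (Rohwedder 2026; arXiv:2612.31745) concern walks and impose no disjointness.

For connectivity two, Chekuri and Korula (2008a) and Nutov (2020) treat additive profits. Gupta, Krishnaswamy, and Ravi (2010) use low-stretch trees for two-edge-connected group problems; see also Khandekar, Kortsarz, and Nutov (2012).

For larger $k$, Chen et al. (2022) obtain a $\mathrm{poly}(k,\log n)$-approximation for *edge* connectivity between polynomially many groups, where the paths may end at different members of a group. That relaxation does not certify that any one sensor is well connected. The *restricted* problem, in which one member must receive all the paths, was approximated by Chalermsook et al. (2018) on graphs of bounded treewidth. To our knowledge, no polylogarithmic guarantee was known for it, or for rooted $k$-SVCNP, on general graphs for any $k\ge3$.

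Our proofs use several known ideas.

- Attaching terminals to other terminals by disjoint paths comes from Chuzhoy and Khanna (2008) and Chekuri and Korula (2008b).
- Lemma 1 grows regions in flow duals, as in work on multi-route cuts (Barman and Chawla 2010; Guruganesh, Sanità, and Swamy 2015). Its boundary potential adapts that of Chalermsook et al. (2021). It also uses the linear representation of disjoint paths (Mason 1972; Kratsch and Wahlström 2012).
- Lemma 2 uses the uncrossing behind isolating vertex cuts (Li et al. 2021), and Lemma 3 resembles the counting of $k$-blocks (Carmesin et al. 2014).
- Producing a list of trees by reweighting follows Charikar et al. (1998). Algorithm 1 is a threshold version of recursive greedy (Chekuri and Pál 2005).

## 2 Tree-based Algorithm

We first define the trees that represent the feasible networks, and then give the algorithm that searches them.

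### 2.1 Fan Trees

We identify subgraphs with their edge sets. Let $N_K(S)$ be the set of vertices outside $S$ that have a neighbor in $S$ in the graph $K$. Call $S$ *small* in $K$ if $|N_K(S)|\le k-1$, and define

$$\mathrm{cl}_K(A):=\{t\in V\mid \text{every small set containing } t \text{ meets } A\}.$$

A *$k$-fan* from $t\notin A$ to $A$ consists of $k$ paths from $t$ to distinct vertices of $A$ that are disjoint except at $t$. By Menger's theorem, $t\in\mathrm{cl}_K(A)$ if and only if $t\in A$ or $K$ contains such a fan. The operator is monotone in $K$ and $A$, and its definition gives

$$(1)\qquad A'\subseteq \mathrm{cl}_K(A)\ \Longrightarrow\ \mathrm{cl}_K(A')\subseteq \mathrm{cl}_K(A).$$

Given a set $\Omega$ of $k$ roots, we consider the problem

$$(2)\qquad \underset{X\subseteq E}{\text{maximize}}\ f(\mathrm{cl}_X(\Omega))\quad\text{subject to } c(X)\le B.$$

Rooted $k$-SVCNP reduces to (2). Replace $r$ by a set $\Omega$ of $k$ copies. Replace each edge $ur$ by an edge $ux_u$ of the same cost, where $x_u$ is a new vertex joined to all copies at cost zero. For $t\in V\setminus\{r\}$, fans from $t$ to $\Omega$ then correspond to sets of $k$ internally disjoint $t$-$r$ paths. The objective becomes $S\mapsto f((S\cap V)\cup\{r\})$.

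Call the vertices of $\mathrm{cl}_G(\Omega)$ *terminals*. A *fan tree* $\mathcal T$ is a rooted tree in which each node $x$ has a set $A_x\subseteq V$ of *anchors* and a *label* $L_x\subseteq E$, subject to three conditions.

1. The root has anchors $\Omega$ and an empty label.
2. If $p$ is the parent of $x$, then $A_p\subseteq A_x\subseteq\mathrm{cl}_{L_x}(A_p)$.
3. The leaves are in bijection with the terminals, and each terminal is an anchor of its leaf.

For a set $S$ of terminals, let $\mathrm{cost}_{\mathcal T}(S)$ be the sum of $c(L_x)$ over the nodes on the paths from the root to the leaves of $S$. By (1), the union $X$ of these labels satisfies

$$(3)\qquad S\subseteq\mathrm{cl}_X(\Omega),\qquad c(X)\le \mathrm{cost}_{\mathcal T}(S).$$

**Theorem 1.** *Given $G$, $c$, and $\Omega$, one can compute in expected polynomial time fan trees $\mathcal T_1,\dots,\mathcal T_\nu$ such that every $H\subseteq E$ satisfies*

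$$\frac1\nu\sum_{j=1}^{\nu}\mathrm{cost}_{\mathcal T_j}(\mathrm{cl}_H(\Omega))\le\alpha\,c(H),\qquad \alpha=O(k^{16}\log^7 n).$$

*Each node has at most $b=O(k^2\log^2n)$ more anchors than its parent. The trees have height $O(\log(n\Phi))$, where $\Phi$ is the ratio of the largest to the smallest positive cost.*

The proofs of Theorems 1–3 are in the appendix. We have not optimized the exponents.

### 2.2 ThresholdDFS

Algorithm 1 traverses a fan tree depth first. It keeps the terminals collected below a node only if their marginal value pays for the label of that node. Here $g$ is a monotone submodular function and $\lambda>0$ is a threshold.

**Algorithm 1** ThresholdDFS$(\mathcal T,g,\lambda)$

```
1: S = ∅.
2: while Y = Visit(root, S) satisfies g(Y | S) > 0 do S = S ∪ Y.
3: return S.

Visit(x, S)
4: Y = {t} if x is the leaf of t, and Y = ∅ otherwise.
5: for each child y of x do Y = Y ∪ Visit(y, S ∪ Y).
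6: if g(Y | S) ≥ λ c(L_x) then return Y else return ∅.
```

Running Algorithm 1 on each tree, with polynomially many choices of $g$ and $\lambda$, gives the following guarantee.

**Theorem 2.** *For every $k$ and $\varepsilon\in(0,1)$, one can find, in expected time polynomial in the input size and $1/\varepsilon$, a set $X\subseteq E$ for problem (2) with*

$$f(\mathrm{cl}_X(\Omega))\ge(1-\varepsilon)\,\mathrm{OPT},\qquad c(X)\le\Lambda B/\varepsilon,\qquad \Lambda=O(k^{16}\log^9n).$$

## 3 Applications

### 3.1 Robust WSN Design

The anchors allow us to cut a large network into cheap pieces, each of which depends on only $k$ vertices. For fixed $k$, this trades value for a much smaller violation of the budget.

**Theorem 3.** *Let $\varepsilon\in(0,1)$. The following can be found in expected time polynomial in the input size and $1/\varepsilon$.*

*(a) For a feasible instance of SVCNP, a 2-connected subgraph of cost at most $(1+\varepsilon)B$ and value at least $\mathrm{OPT}/(\log n/\varepsilon)^{O(1)}$.*

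*(b) For problem (2) with fixed $k$, a solution of cost at most $(k+\varepsilon)B$ and value at least $\mathrm{OPT}/(\log n/\varepsilon)^{O(k)}$.*

### 3.2 WSN Design with Critical Areas

Suppose that we are given groups $V_1,\dots,V_q\subseteq V\setminus\{r\}$ and demands $k_i\le k$. The *restricted group Steiner problem* asks for a cheapest subgraph in which, for every $i$, some vertex of $V_i$ has $k_i$ internally disjoint paths to $r$.

**Corollary 4.** *On undirected graphs with edge costs, this problem has a $(k\log n)^{O(1)}\log(2q)$-approximation algorithm that runs in expected polynomial time.*

*Proof.* Treat each demand value separately, losing a factor $k$. Try $B=0$ and, by doubling, a value $B$ between the optimal cost and twice that cost. Apply Theorem 2 with $\varepsilon=1/2$, where $f$ counts the uncovered groups that are hit. Each application covers at least half of them, so $1+\log_2q$ applications suffice. ∎

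## 4 Conclusions and Discussions

Rooted $k$-vertex-connectivity reduces to a problem on trees with loss $(k\log n)^{O(1)}$, and this yields bicriteria algorithms for fault-tolerant SFM on general undirected graphs. A polylogarithmic loss in Corollary 4 is expected even for $k=1$, by the hardness of group Steiner tree (Halperin and Krauthgamer 2003).

The common root is essential to Theorem 1, which assigns each terminal its paths independently of the other demands. Take a zero-cost path on $p+1$ vertices. Join each consecutive pair by an additional two-edge path of cost $1$, and join the two ends by an edge of cost $\sqrt p$. Suppose that each consecutive pair is assigned a random cycle through it. If some pair uses the expensive edge with probability at least $1/2$, that pair alone pays $\sqrt p/2$ times its optimum in expectation. Otherwise all pairs together pay at least $p/2$, although $\sqrt p$ suffices. Thus no polylogarithmic analogue exists for arbitrary pairs, even when $k=2$.

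We have not removed the factor $1+\varepsilon$ in Theorem 3(a). Our algorithms have not been evaluated experimentally, and their exponents are large.

## Appendix

### Proof for Theorem 1

At each cost scale, Lemma 1 deletes a light set of edges so that the fans we need become cheap. Lemma 2 clusters the terminals around few anchors in the remaining graph. Lemma 3 bounds how many clusters a network can reach. We assume $m\ge2$ and that some cost is positive; the other cases are immediate.

**Lemma 1.** *Let $R>0$, and let $K$ be a graph with at most $m$ edges, with lengths $\ell_e\in\{0\}\cup(R/m,R]$. Each edge of positive length has a mass $\mu_e\in[1/m,2]$ and a weight $w_e=\mu_e/\ell_e$. Other edges have mass and weight zero. Let $M$ be the total mass.*

*There is a deterministic procedure that maintains a subgraph $K'\subseteq K$ and answers each request $(t,A)$ with $t\in\mathrm{cl}_{K'}(A)\setminus A$ in polynomial time. It either returns a $k$-fan from $t$ to $A$ of length at most $2R$, or deletes at least one edge of $K'$. It deletes only edges of positive length. Over any sequence of requests, $w(K\setminus K')=O(k^6\log^2m)\,M/R$.*

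*Proof.* Assume that some length is positive. Let $\theta_0$ be the least positive weight, let $\theta_j=2^j\theta_0$, and let $J$ be the least index with $\theta_J\ge w(K)$. Then $J=O(\log m)$. Put

$$\omega=\frac{R}{2k^2(J+1)},\qquad \sigma_j=\frac{\theta_j\omega}{16k}.$$

Initially, delete all edges longer than $\omega/10$. Their weight is at most $10M/\omega$.

*Parts and moves.* For each $j\in\{0,\dots,J\}$, we maintain a collection $\mathcal P_j$ of subgraphs, called *parts*, whose edge sets partition that of $K'$. Each part $P$ has a set $\partial P\subseteq V(P)$ of *ports*, which includes every vertex that $P$ shares with another part of $\mathcal P_j$. Initially $K'$ is the only part and has no ports. A deleted edge disappears from all collections.

A *cut* $\Gamma$ partitions $V$ into a left set $\Gamma^-$, a middle set $\Gamma^0$, and a right set $\Gamma^+$, with $|\Gamma^0|\le k-1$. An edge is *crossing* if it joins the left and right sets.

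To *split* $P$ along $\Gamma$, delete its crossing edges and replace it by parts $P^-$ and $P^+$ on the vertex sets $V(P)\setminus\Gamma^+$ and $V(P)\setminus\Gamma^-$. Each remaining edge goes to one part that contains both its ends. The ports of a new part are its vertices in $\partial P\cup\Gamma^0$.

We say that $\Gamma$ *strains* $P$ if $P$ contains more than $|\Gamma^0\cap V(P)|$ disjoint paths from $\partial P\setminus\Gamma^+$ to $\partial P\setminus\Gamma^-$. Paths may consist of one vertex.

There are two moves on a part $P\in\mathcal P_j$. Each uses a cut whose crossing edges in $P$ weigh at most $\theta_j$.

- **Move 1** requires that the cut strain $P$. If $|\partial P|\le4k$, delete the crossing edges of $P$. Otherwise split $P$.
- **Move 2** splits $P$ into two parts, each of mass at least $\sigma_j$.

*The moves delete little weight.* Fix $j$. The sum $\sum_{P\in\mathcal P_j}\max\{\mu(P)-\sigma_j,0\}$ never increases, and Move 2 lowers it by at least $\sigma_j$. Hence Move 2 occurs at most $M/\sigma_j$ times.

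To count Move 1, consider the invertible complex matrices $Z$ indexed by $V(P)$ whose off-diagonal entries vanish outside the edges of $P$. Let $\mathcal V(P)$ be the Zariski closure of the set of submatrices $Z^{-1}[\partial P,\partial P]$. It is irreducible, being the closure of the image of a nonempty open subset of an affine space. Its dimension $d(P)$ is at most $|\partial P|^2$.

For $Q_1,Q_2\subseteq\partial P$ of equal size, Jacobi's identity gives

$$\det Z^{-1}[Q_1,Q_2]=\pm\det Z[V(P)\setminus Q_2,\,V(P)\setminus Q_1]\,/\det Z.$$

This is not identically zero exactly when some bijection $V(P)\setminus Q_2\to V(P)\setminus Q_1$ maps each vertex to itself or to a neighbor. Following the bijection from $Q_1$ shows that this holds exactly when $P$ has $|Q_1|$ disjoint $Q_1$-$Q_2$ paths.

Deleting edges can only shrink $\mathcal V(P)$. Deleting the crossing edges of a strained part makes one of these minors vanish, because $\Gamma^0\cap V(P)$ then meets all paths from $\partial P\setminus\Gamma^+$ to $\partial P\setminus\Gamma^-$. By irreducibility, $d(P)$ then drops.

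Let $a=16k^2+1$ and $q=|\partial P|$. Define $\varphi(P)=d(P)\le16k^2$ if $q\le4k$, and $\varphi(P)=a(q-3k)$ otherwise. Deletions never increase $\varphi$. Move 1 lowers it when $q\le4k$.

In any split, the new port counts satisfy $q^\pm\le q+k-1$ and $q^-+q^+\le q+2k-2$. If $P$ is strained, then $|\partial P\setminus\Gamma^\pm|>|\Gamma^0\cap V(P)|$, and so $q^-,q^+<q$. Thus, after Move 1 with $q>4k$, the two new parts have total potential at most

- $a(q-4k-2)$ if both have more than $4k$ ports;
- $a(q-1-3k)+16k^2$ if exactly one does;
- $32k^2$ if neither does.

Each bound is at most $\varphi(P)-1$.

Move 2 raises the total potential by at most $4ak$. Indeed, if $q\le4k$, each new part has potential at most $2ak$. If $q>4k$, the same three cases give an increase of at most $ak$.

The potential starts at zero and is nonnegative, so Move 1 occurs at most $4akM/\sigma_j$ times. The total weight deleted by moves is therefore at most

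$$\sum_{j=0}^J(4ak+1)\frac{M}{\sigma_j}\theta_j=O(k^6\log^2m)\frac MR.$$

*Answering a request.* Find any $k$-fan from $t$ to $A$ in $K'$. Let $T_1$ be the set of second vertices of its paths and $T_2$ the set of their ends. Compute $k$ disjoint $T_1$-$T_2$ paths of minimum total length.

If this length is at most $R$, prepend the edges from $t$ to $T_1$. If one path already passes through $t$, use only its portion from $t$ onward. The result is a fan of length at most $2R$.

Suppose that the length exceeds $R$. Duality for minimum-cost flow with unit vertex capacities gives numbers $\Pi$ and $p_v\le q_v$ such that

- $p_v\le0$ on $T_1$, and $q_v\ge\Pi$ on $T_2$;
- $p_v-q_u\le\ell_{uv}$ for both orientations of every edge;
- $k\Pi-\sum_v(q_v-p_v)>R$.

For $\rho\in(0,\Pi)$, *layer* $\rho$ places $v$ on the left if $q_v<\rho$, on the right if $p_v>\rho$, and in the middle otherwise. If $F_\rho$ is its middle set, then $\int_0^\Pi(k-|F_\rho|)\,d\rho>R$. Hence the layers that are cuts have measure greater than $R/k$. An edge $e$ crosses an interval of layers of length at most $\ell_e$.

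These cuts are *valid*: no vertex of $T_1$ is on the right, and no vertex of $T_2$ is on the left. Every valid cut has a crossing edge, since one of the $k$ paths avoids its middle set.

Call a part *special* if one of its non-port vertices lies in $T_1\cup T_2$. Each $\mathcal P_j$ has at most $2k$ special parts.

Starting from each layer that is a cut, process $j=J,J-1,\dots,0$ as follows. We maintain a valid cut $\Gamma$ whose crossing edges weigh at most $\theta_j$ at the start of step $j$. Go through the nonspecial parts $P\in\mathcal P_j$ one at a time.

- If $\Gamma$ strains $P$, perform Move 1 and end the request.
- Otherwise, Menger's theorem gives $F\subseteq V(P)$ with $|F|\le|\Gamma^0\cap V(P)|$ that separates $\partial P\setminus\Gamma^+$ from $\partial P\setminus\Gamma^-$ in $P$. Reassign $V(P)$: put $F$ in the middle, the vertices reachable from $\partial P\setminus\Gamma^+$ in $P-F$ on the left, and the rest on the right.

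In a reassignment, every port keeps its position or moves to the middle. So the cut stays valid, no new crossing edge appears, and $P$ has no crossing edge.

After all nonspecial parts are processed, the layer *stops at $j$* if the crossing edges weigh more than $\theta_j/2$. Otherwise proceed to $j-1$. If Move 1 never occurs, every layer stops by $j=0$.

When a layer stops at $j$, some special part of $\mathcal P_j$ contains crossing weight greater than $\theta_j/(4k)$. There are at most $2k(J+1)$ choices of index and part. Hence one pair $(j,P)$ serves a set $W$ of layers of measure greater than $\omega$. Choose $\rho\in W$ with measure at least $2\omega/5$ of $W$ on each side, and let $\Gamma$ be its cut at the time it stops.

Let $E^*$ consist of the edges of $P$ that lie in a special part of $\mathcal P_{j'}$ for every $j'\ge j$. When any layer in $W$ stops, its crossing edges in $P$ belong to $E^*$, and they also crossed the original layer. In $\Gamma$, each end of an edge of $E^*$ is either in its original position or in the middle.

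Consider the edges of $E^*$ that cross an original layer below $\rho-\omega/10$. Their lengths are at most $\omega/10$, so none has an end in $\Gamma^+$. Integrating over the portion of $W$ below $\rho-\omega/10$ shows that their mass is at least

$$\frac\omega4\cdot\frac{\theta_j}{4k}=\sigma_j.$$

Symmetrically, the edges of $E^*$ that cross a layer above $\rho+\omega/10$ have no end in $\Gamma^-$ and have mass at least $\sigma_j$. The two sets are disjoint. Assigning them to $P^-$ and $P^+$ gives Move 2.

In both cases the move deletes an edge. Thus there are at most $m$ moves, and so polynomially many parts. There are only $O(n)$ distinct layers, so each request takes polynomial time. ∎

A family of sets partitions a vertex set into *classes*: two vertices are in the same class if they belong to the same members of the family.

**Lemma 2.** *Given a graph $K$ and $A,U\subseteq V$, one can compute in expected polynomial time a family $\mathcal M$ of sets, small in $K$ and disjoint from $A$, with the following properties.*

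*(i) Every vertex lies in $O(k\log n)$ members of $\mathcal M$.*

*(ii) Every class $U'$ of $U$ has a computable set $A'$ with $A\subseteq A'\subseteq A\cup U$, $|A'\setminus A|\le b=O(k^2\log^2n)$, and $U'\subseteq\mathrm{cl}_K(A')$. If $U'$ meets no member of $\mathcal M$, then $A'=A$.*

*Proof.* We omit the subscript $K$ and write $N[S]=S\cup N(S)$. For $t\notin\mathrm{cl}(Q)$, choose $S_Q(t)$ among the sets containing $t$ and avoiding $Q$, first minimizing $|N(S)|$ and then $|S|$. It is small, connected, and computable by a minimum cut.

Whenever both sets are defined,

$$(4)\qquad Q\subseteq Q',\ \ t'\in S_Q(t)\ \Longrightarrow\ S_{Q'}(t')\subseteq S_Q(t).$$

To see this, write $S=S_Q(t)$ and $S'=S_{Q'}(t')$. The union contains $t$ and avoids $Q$, so $|N(S\cup S')|\ge|N(S)|$. Submodularity of $|N(\cdot)|$ gives $|N(S\cap S')|\le|N(S')|$, and minimality gives $S'\subseteq S$. In particular, $S_Q(t)$ is unique.

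Let $\mathcal M(Q)$ be the inclusion-maximal sets among $S_Q(t)$ for $t\in U\setminus\mathrm{cl}(Q)$. We claim that each vertex lies in at most $2k-1$ of them.

Let $S=S_Q(t)$ and $S'=S_Q(t')$ be distinct members that intersect. By (4), $t\notin S'$ and $t'\notin S$. We have

$$N(S\setminus N[S'])\subseteq(N(S)\setminus S')\cup(N(S')\cap S),$$

and symmetrically. Adding the two bounds gives

$$|N(S\setminus N[S'])|+|N(S'\setminus N[S])|\le|N(S)|+|N(S')|.$$

If $t\notin N(S')$ and $t'\notin N(S)$, both differences are admissible for $t$ and $t'$, respectively. Then $S\setminus N[S']$ is a minimizer strictly smaller than $S$, a contradiction. Hence $t\in N(S')$ or $t'\in N(S)$. If $p$ members share a vertex, then $\binom p2\le p(k-1)$, which proves the claim.

Let $s=\lceil\log_2n\rceil+1$, and draw independent uniform numbers $\xi_u\in[0,1]$. Put

$$Q_0=A,\qquad Q_j=A\cup\{u\in U\mid\xi_u\le2^{j-s}\}\quad(1\le j\le s).$$

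Let $\mathcal M$ be the union of $\mathcal M(Q_j)$ over $0\le j<s$. This gives (i).

We require $|S\cap Q_{j+1}|\le\zeta$ for every $S\in\mathcal M(Q_j)$, where $\zeta=O(k\log n)$. For $j=0$, this fails with probability at most $1/\zeta!$, since each vertex of $U\setminus A$ enters $Q_1$ with probability at most $1/n$. For $j\ge1$, a fixed set avoids $Q_j$ and contains more than $\zeta$ vertices of $Q_{j+1}$ with probability at most $2^{-\zeta}$. There are at most $(n+1)^k$ connected small sets, each being determined by its neighborhood and one vertex. Thus the requirement holds with probability at least $1/2$, and we resample until it does.

For $t\in U$, put $A_0=A$. Obtain $A_{j+1}$ from $A_j$ by adding $S\cap Q_{j+1}$ for each $S\in\mathcal M(Q_j)$ that contains $t$. The set $A'=A_s$ depends only on the class of $t$ and has at most $(2k-1)s\zeta$ new vertices.

We show by induction that $t\notin\mathrm{cl}(A_j)$ implies $t\notin\mathrm{cl}(Q_j)$ and $S_{A_j}(t)=S_{Q_j}(t)$. This is clear for $j=0$. Suppose that $t\notin\mathrm{cl}(A_{j+1})$. By (4) and induction,

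$$S_{A_{j+1}}(t)\subseteq S_{A_j}(t)=S_{Q_j}(t).$$

Every vertex of $Q_{j+1}$ in the last set belongs to $A_{j+1}$. So $S_{A_{j+1}}(t)$ avoids $Q_{j+1}$. Since $A_{j+1}\subseteq Q_{j+1}$, it equals $S_{Q_{j+1}}(t)$.

Finally, $t\in Q_s$, and therefore $t\in\mathrm{cl}(A_s)$. ∎

**Lemma 3.** *Let $\mathcal S$ be a family of $s$ sets that are small in $K$, and let $T\subseteq\mathrm{cl}_K(Z)$. The classes $C$ of $T$ have nonempty sets $Z_C$ with $C\subseteq\mathrm{cl}_K(Z_C)$ and*

$$\sum_C|Z_C|\le(k+1)(|Z|+ks).$$

*Proof.* Let $W=Z\cup\bigcup_{S\in\mathcal S}N_K(S)$. For $t\in T\setminus W$, take a $k$-fan to $Z$ and stop each path at its first vertex in $W$. Let $Y_t$ be the set of $k$ ends. For $S\in\mathcal S$, we have $Y_t\subseteq S\cup N_K(S)$ if $t\in S$, and $Y_t\cap S=\emptyset$ otherwise. Put $Y_C=\bigcup_{t\in C\setminus W}Y_t$.

Any $p\ge1$ classes with nonempty $Y_C$ satisfy

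$$\sum_C|Y_C|\le\Big|\bigcup_CY_C\Big|+(k-1)(p-1).$$

Indeed, if $p>1$, some $S\in\mathcal S$ divides them into two nonempty collections. The two corresponding unions meet only in $N_K(S)$, so induction applies.

Apply this inequality to all classes with nonempty $Y_C$. Its left side is at least $kp$, so $p\le|W|$ and $\sum_C|Y_C|\le k|W|$. Take $Z_C=Y_C\cup(C\cap W)$. ∎

**Constructing one tree.** Suppose that the edges of positive cost have masses $\mu_e\in[1/m,2]$ with total at most $2$. Let $\gamma=O(k^3\log n)$ be the integer fixed in (5) below. Let $R_0$ be half the least positive cost, let $R_i=(2\gamma)^iR_0$, and let $I$ be the least index with $R_I\ge c(E)$.

For each $i<I$, start the procedure of Lemma 1 with $R=R_i$ on the edges of cost at most $R_i$. An edge has length $c_e$ if $c_e>R_i/m$, and length zero otherwise. A returned fan then costs at most $3R_i$. At scale $I$, any fan meets this bound, so no procedure is needed.

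Let $D_i$ be the set of edges of $G$ missing from the current graph of procedure $i$. Put

$$G_i=G-\bigcup_{i\le j<I}D_j.$$

Then $G_0\subseteq\dots\subseteq G_I=G$, and all edges of $G_0$ have cost zero.

Every node $x$ of level $i$ will have a terminal set $U_x\subseteq\mathrm{cl}_{G_i}(A_x)$. The root has level $I$, anchors $\Omega$, and all terminals.

For a node $x$ of level $i+1$, apply Lemma 2 to $(G_i,A_x,U_x)$, obtaining a family $\mathcal M_x$. Each class $U'$ becomes a child of level $i$ with anchors $A'$. Its label consists of one fan to $A_x$ from each vertex of $A'\setminus A_x$, requested at scale $i+1$. These requests are permitted because $A'\setminus A_x\subseteq U_x\subseteq\mathrm{cl}_{G_{i+1}}(A_x)$. The label costs at most $3bR_{i+1}$.

A node $x$ of level $0$ receives one leaf for each $t\in U_x$. The leaf has anchors $A_x\cup\{t\}$. Its label is a fan in $G_0$, or is empty if $t\in A_x$.

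Whenever a request causes a deletion, we restart the construction of the tree and retain the states of the procedures. There are at most $mI$ restarts. The last run produces a fan tree $\mathcal T$ of height $I+1$, and the graphs $G_i$ do not change during that run.

**The cost of a network in the tree.** Fix $H\subseteq E$, and let $T=\mathrm{cl}_H(\Omega)$ and $\eta_i=|H\setminus G_i|$. Let $Z_i$ consist of $\Omega$ and the ends of the edges in $H\setminus G_i$. A set that is small in $G_i$ and avoids $Z_i$ is small in $H$ and avoids $\Omega$. Hence $T\subseteq\mathrm{cl}_{G_i}(Z_i)$.

For each node $x$ of level greater than $i$, collect the members of $\mathcal M_x$ that meet $T\cap U_x$. Call the resulting family $\mathcal S_i$, and let $s_i$ be its size with multiplicity. Thus $s_I=0$. All these sets are small in $G_i$. Two vertices of $T$ in different nodes of level $i$ are in different classes of $\mathcal S_i$, as their lowest common ancestor shows.

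If $\eta_i=0$, then $T\subseteq\mathrm{cl}_{G_j}(\Omega)$ for all $j\ge i$. In that case $s_i=0$, and the nodes of level $i$ that meet $T$ have empty labels.

Otherwise $|Z_i|\le(k+2)\eta_i$. Apply Lemma 3 in $G_i$ to $\mathcal S_{i+1}$. Each class $C$ lies in one node $x$ of level $i+1$, and every member of $\mathcal M_x$ that meets $C$ must meet $Z_C$. Lemma 2(i) gives

$$s_i-s_{i+1}\le O(k\log n)\,(k+1)(|Z_i|+ks_{i+1}).$$

In both cases, for a suitable $\gamma=O(k^3\log n)$ depending only on $k$ and $n$,

$$(5)\qquad s_i\le\gamma(\eta_i+s_{i+1}).$$

Multiply by $R_i$ and sum. Since $R_{i+1}=2\gamma R_i$, we get $\sum_is_iR_i\le2\gamma\sum_i\eta_iR_i$.

When $\eta_i>0$, Lemma 3 applied to $\mathcal S_i$ shows that $O(k^2)(\eta_i+s_i)$ nodes of level $i$ meet $T$. Define $\hat c_e=\sum_{j:\,e\in D_j}R_j$, which is zero when $c_e=0$. Then $\sum_i\eta_iR_i\le2\hat c(H)$, and so

$$(6)\qquad \mathrm{cost}_{\mathcal T}(T)\le O(k^2b\gamma^2)\,\hat c(H)=O(k^{10}\log^4n)\,\hat c(H).$$

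The scales with $R_j<c_e$ contribute at most $2c_e$ to $\hat c_e$. Each edge has positive length in $O(\log m)$ of the procedures. Summing the bound of Lemma 1 over all scales therefore gives

$$(7)\qquad \sum_{e:\,c_e>0}\mu_e\frac{\hat c_e}{c_e}\le\beta,\qquad\beta=O(k^6\log^3n).$$

**Reweighting.** Give each edge of positive cost the score $1$, and perform $\nu=m\lceil\log_2m\rceil$ rounds. In each round, normalize the scores to a distribution $\pi$ and construct a tree with masses $\mu_e=\pi_e+1/m$.

By (7), the numbers $z_e=\hat c_e/(\beta mc_e)$ lie in $[0,1]$ and satisfy $\sum_e\pi_ez_e\le1/m$. Multiply each score by $1+z_e\ge2^{z_e}$.

The final total score is at most $m\exp(\nu/m)$. Hence, for each edge, the sum of $z_e$ over all rounds is at most $3\nu/m$. The average of $\hat c_e$ is thus at most $3\beta c_e$. Averaging (6) proves Theorem 1. ∎

### Proof for Theorem 2

**Lemma 4.** *If $\mathcal T$ has height $h$, then $Y=\mathrm{Visit}(\mathrm{root},S)$ satisfies*

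$$\lambda\,\mathrm{cost}_{\mathcal T}(Y)\le h\,g(Y\mid S),$$

*and every set $O$ of terminals satisfies*

$$g(O\mid S)\le(h+1)\big(g(Y\mid S)+\lambda\,\mathrm{cost}_{\mathcal T}(O)\big).$$

*Proof.* Every node on a path to a leaf of $Y$ passed the test in Step 6. The marginal value in that test is the value of the leaves of $Y$ below the node, given $S$ and the earlier leaves of $Y$. At each depth these values sum to at most $g(Y\mid S)$. This proves the first bound.

We prove the second bound for every call $\mathrm{Visit}(x,S)$, by induction on the height $d$ of $x$, with $d$ in place of $h$. Here $O$ lies below $x$, and its cost $\kappa$ is measured from $x$ downward, including $c(L_x)$. We may assume $O\ne\emptyset$.

Let $Y$ be the set before Step 6 and $Y'$ the returned set. In either outcome of the test,

$$g(Y\mid S)\le g(Y'\mid S)+\lambda c(L_x).$$

This settles the case of a leaf. Otherwise, let $O_y$ be the portion of $O$ below a child $y$, and let $S_y\subseteq S\cup Y$ be the argument of the call to $y$. Submodularity and induction give

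$$g(O\mid S)\le g(Y\mid S)+\sum_yg(O_y\mid S_y)\le(d+1)\,g(Y\mid S)+d\lambda\,(\kappa-c(L_x)).$$

Combining the two inequalities completes the induction. ∎

If $B=0$, return all edges of cost zero. Otherwise, remove the edges of cost greater than $B$, and raise all costs below $B/m$ to $B/m$. An optimal solution $H$ now costs at most $2B$. The trees of Theorem 1 have height at most $h=O(\log n)$, and one of them satisfies $\mathrm{cost}_{\mathcal T}(O)\le2\alpha B$ for $O=\mathrm{cl}_H(\Omega)$.

Let $f_{\max}$ be the largest value $f(\{t\})$ over the roots and the vertices with a $k$-fan to $\Omega$ of original cost at most $B$. Then $f_{\max}\le\mathrm{OPT}\le nf_{\max}$, and we may assume $f_{\max}>0$. For every tree and every $v=f_{\max}(1+\varepsilon/2)^i\le nf_{\max}$, run Algorithm 1 with

$$g=\min\{f,v\},\qquad\lambda=\frac{\varepsilon v}{4(h+1)\alpha B}.$$

Each run makes at most $n+1$ passes. By Lemma 4, its output $S$ costs at most $hv/\lambda=O(h^2\alpha B/\varepsilon)$ in the tree.

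Consider the good tree and the largest $v\le\mathrm{OPT}$. The last pass gains nothing, so Lemma 4 gives $g(O\mid S)\le\varepsilon v/2$. Since $g(O\cup S)=v$,

$$f(S)\ge(1-\varepsilon/2)v\ge(1-\varepsilon)\,\mathrm{OPT}.$$

Return the union of the labels for the best run, and apply (3). ∎

### Proof for Theorem 3

**Lemma 5.** *Let $c(H)\le B$ and $\delta\in(0,1)$. Then $\mathrm{cl}_H(\Omega)$ is covered by $(k\log n/\delta)^{O(k)}$ sets of the form $\mathrm{cl}_K(Y)$, where $K\subseteq H$, $c(K)\le\delta B$, and $Y$ is a $k$-subset of $\mathrm{cl}_H(\Omega)$.*

*Proof.* If $B=0$, take $K=H$ and $Y=\Omega$. Otherwise, raise costs as above and apply Theorem 1 to the graph $H$ itself. This gives a fan tree of total cost at most $2\alpha B$ and height $h=O(\log n)$.

The *branch* of a node consists of the node and its descendants. Call a node *heavy* if it is the root or if the labels in its branch cost more than $\delta B/2$. Branches at the same depth are disjoint, so there are at most $1+4h\alpha/\delta$ heavy nodes. Pack the maximal branches of non-heavy nodes into at most $1+4\alpha/\delta$ groups, each of cost at most $\delta B$.

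For a terminal $t$, let $p$ be the lowest heavy node on the path to its leaf. If $p$ is the leaf, then $t\in A_p$. Otherwise, (1) gives $t\in\mathrm{cl}_K(A_p)$, where $K$ is the union of the labels in one group. In either case, $A_p$ can be replaced by one of its $k$-subsets. Since $|A_p|\le k+hb$, the bound follows. ∎

Put $\delta=\varepsilon/(2\Lambda)$. Apply Lemma 5 to an optimal network $H$. For (a), use $k=2$ and any two vertices of $H$ as $\Omega$, so that $\mathrm{cl}_H(\Omega)=V(H)$. By subadditivity, one pair $(K,Y)$ satisfies

$$f(\mathrm{cl}_K(Y))\ge\mathrm{OPT}/(k\log n/\varepsilon)^{O(k)}.$$

The algorithm tries every $k$-set $Y$. For each, it applies Theorem 2 with root set $Y$, budget $\delta B$, and accuracy $1/2$. This gives a network $X$ of cost at most $\varepsilon B$. For the correct $Y$, we have $f(\mathrm{cl}_X(Y))\ge f(\mathrm{cl}_K(Y))/2$.

For (a), compute a cheapest cycle $C$ through the two vertices of $Y$ by minimum-cost flow. Discard $Y$ if no such cycle costs at most $B$. The correct pair survives because $H$ is 2-connected. Every vertex with a 2-fan to $Y$ in $X$ lies in the block of $X\cup C$ that contains $C$. This block is 2-connected and costs at most $(1+\varepsilon)B$.

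For (b), add to $X$ a cheapest $k$-fan to $\Omega$ from each vertex of $Y\setminus\Omega$. Discard $Y$ if one of these fans does not exist or costs more than $B$. The correct set survives because $Y\subseteq\mathrm{cl}_H(\Omega)$. The resulting network costs at most $(k+\varepsilon)B$, and by (1) its closure of $\Omega$ contains $\mathrm{cl}_X(Y)$.

In both cases, return the best candidate. ∎
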